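\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\F{\mathcal{F}}
\def\AVG{\mathrm{AVG}}
\def\ip#1#2{\langle #1,#2\rangle}

\title{On the Exact Approximability of Symmetrized Bregman Centroids\\ for Smooth and Strongly Convex Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the centroid of a symmetrized Bregman divergence can be computed in high dimension, in the worst case over smooth and strongly convex generators on $\R^d$ with condition number $\kappa$.
For every $\kappa>1$ and every weighting $\alpha\in(0,1)$ of the two sided divergences, we give the threshold $\rho_\alpha(\kappa)>1$ in closed form.
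Any larger approximation ratio is reached by solving one convex problem and walking along a segment, with a number of function and gradient evaluations independent of the dimension.
Any smaller ratio is NP-hard and requires exponentially many evaluations, even for two points.
For equal weights the threshold grows like $\sqrt\kappa/(4e)$.
Our hard instances also show that the symmetrized centroid need not be unique, and need not lie on the geodesic between the sided centroids.
The same threshold governs clustering with a fixed number of centers, and the NP-hardness persists for Jeffreys centroids in exponential families.
\end{abstract}

\section{Introduction}

Systems that index images or speech summarize large collections of histograms and parametric densities by a few representatives.
The distortion between two such objects is commonly a {\it Bregman divergence}
$D_F(p\|q)=F(p)-F(q)-\ip{p-q}{\nabla F(q)}$, where the {\it generator} $F$ is strictly convex and differentiable.
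Center-based clustering works well with these divergences~\cite{banerjee} because the best representative of a set $\P=\{p_1,\dots,p_n\}$ is explicit.
It is $c_R^F=\frac1n\sum_ip_i$ when the center is the right argument, and $c_L^F=(\nabla F)^{-1}(\frac1n\sum_i\nabla F(p_i))$ when it is the left argument.
Many applications need both orientations at once. They lead to minimizing
\[
\AVG_F(\P;c)=\frac1n\sum_{i=1}^n S_F(p_i;c),\qquad S_F(p;c)=\alpha D_F(p\|c)+(1-\alpha)D_F(c\|p),
\]
for a fixed weight $0<\alpha<1$.
A minimizer is a {\it symmetrized centroid}. The classical case is $\alpha=\frac12$, which includes the Jeffreys and COSH centroids.
A point whose cost is at most $r$ times the minimum is an {\it $r$-approximate centroid}.

Nielsen and Nock~\cite{nn} sought a {\it generic} algorithm for this problem, one that works for an arbitrary generator.
We find the best ratio that an efficient generic algorithm can guarantee, as a function of the conditioning of $F$.
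Let $\kappa>1$, $M=\sqrt\kappa$ and $m=1/M$. Let $\F_\kappa$ be the class of differentiable functions $F:\R^d\to\R$, in all dimensions $d$, such that
\[
\tfrac m2|p-q|^2\le D_F(p\|q)\le\tfrac M2|p-q|^2\qquad\text{for all }p,q .
\]
Up to a linear change of variables, these are the generators that are $\frac1\kappa$-similar on $\R^d$ in the sense of~\cite{abs}. Put
\[
s=\frac1{1-2\alpha}\log\frac{(1-\alpha)M+\alpha}{\alpha M+1-\alpha},\qquad E=e^{\alpha s}+e^{(1-\alpha)s},\qquad L=\frac{M-1}{M+1},
\]
with the limiting value $s=2L$ at $\alpha=\frac12$, and define
\begin{equation}\label{eq:rho}
\rho=\rho_\alpha(\kappa)=\frac{(1+M)^2\,(\kappa-e^s)}{ME\,\bigl(2(\kappa-1)-ME(1-e^{-s})\bigr)} .
\end{equation}
Constants in $O(\cdot)$ depend only on $\kappa$ and $\alpha$.

\begin{theorem}\label{thm:main}
Fix $\kappa>1$ and $0<\alpha<1$. Then $\rho>1$, and the following hold.
\begin{enumerate}
\item[(i)] For $0<\epsilon<\frac12$, a deterministic algorithm finds a $(\rho+\epsilon)$-approximate centroid for every $F\in\F_\kappa$ and every set of $n$ points. It uses $n+O(\epsilon^{-1}\log\epsilon^{-1})$ evaluations of $F$ and $\nabla F$, and $O(d)$ arithmetic operations per evaluation.
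\item[(ii)] Fix $1\le\rho'<\rho$. A randomized algorithm that finds a $\rho'$-approximate centroid with probability at least $\frac12$ for every $F\in\F_\kappa$ needs $2^{\Omega(d)}$ evaluations of $F$, $\nabla F$ and $(\nabla F)^{-1}$, even for $n=2$.
\item[(iii)] Fix $1\le\rho'<\rho$. Finding a $\rho'$-approximate centroid of two points is NP-hard for explicitly given piecewise quadratic generators in $\F_\kappa$ for which $F$, $\nabla F$ and $(\nabla F)^{-1}$ are computable in polynomial time.
\end{enumerate}
\end{theorem}

Formula~\eqref{eq:rho} gives $1$ at $\alpha=0$ and $\alpha=1$. Unless $\mathrm P=\mathrm{NP}$, the two sided centroids are thus the only members of the family that can be approximated arbitrarily well in polynomial time on $\F_\kappa$.
For equal weights,
\begin{equation}\label{eq:half}
\rho_{1/2}(\kappa)=\frac1{1-L^2}\cdot\frac{1-L\tanh(L/2)}{1+L\tanh(L/2)}\ \sim\ \frac{\sqrt\kappa}{4e}\qquad(\kappa\to\infty).
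\end{equation}
This is about $1.008$, $1.042$ and $1.568$ for $\kappa=4$, $9$ and $100$.

\subsection{Related work, contributions and paper organization}

Several particular generators are well understood.
Veldhuis~\cite{veldhuis} computed the symmetrized Kullback-Leibler centroid of histograms by convex optimization, and Nielsen~\cite{n13} expressed the centroid of positive histograms through the Lambert function.
Our lower bounds concern the class $\F_\kappa$ as a whole and do not affect such cases.

For general generators and $\alpha=\frac12$, Nielsen and Nock~\cite{nn} reduced the problem to minimizing $D_F(c_R^F\|q)+D_F(q\|c_L^F)$; see~\cite{n25} for a recent interpretation as a projection.
They also asserted that the minimizer is unique and lies on the geodesic from $c_R^F$ to $c_L^F$, and proposed a bisection along that geodesic.
The reduction is correct, but Corollary~\ref{cor:counter} disproves these two assertions.
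The difficulty is that one term is convex in $\nabla F(q)$ and the other in $q$.
Their idea of a one-dimensional walk between two easily computed points remains the basis of our algorithm.

Later work has mostly replaced the centroid by something easier.
Mixed clustering~\cite{nlk,nna} treats weighted symmetrizations by keeping two centers per cluster.
The Jeffreys-Fisher-Rao and Gauss-Bregman centers~\cite{n24} are proxies that are exact for normal distributions with a common mean and are evaluated experimentally in other cases.
On $\F_\kappa$ the center of mass is trivially a $\kappa$-approximate centroid.
We know of no published matching upper and lower bounds for the problem.

We use several existing ideas.
Our coordinates are those of Minty~\cite{minty} and Moreau~\cite{moreau}.
For $\alpha=\frac12$ the problem is a pseudo-Euclidean projection onto the graph of $\nabla F$, of the kind that defines the Fitzpatrick function~\cite{fitz,ks}. For other weights the values of $F$ enter as well.
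Hiding the optimum in a random direction is a standard oracle technique~\cite{ny}, and our use of it resembles Vondr\'ak's symmetry gap~\cite{vondrak}.
The polytope of Section~\ref{sec:np} follows the reductions from two-prover games to quadratic programming and norm maximization~\cite{br,brieden}.

The contributions are organized as follows.
\begin{itemize}
\item Section~\ref{sec:upper} gives a convex relaxation whose solution is a pair of points, and proves that the segment between them contains a $\rho$-approximate centroid. This yields part~(i).
\item Section~\ref{sec:lower} turns the equality case of that proof into hard instances. This yields parts~(ii) and~(iii).
\item Section~\ref{sec:apps} treats exponential families, clustering with $k$ centers, and generators that are well conditioned only near the data.
\end{itemize}

\section{Approximating symmetrized Bregman centroids}\label{sec:upper}

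\subsection{Rewriting the optimization problem}

Let $F\in\F_\kappa$. The function $(F-\frac m2|\cdot|^2)/(1-m^2)$ is convex with $M$-Lipschitz gradient, so its conjugate is $m$-strongly convex. Hence there is a closed proper convex function $\psi$ with
\begin{equation}\label{eq:F}
F(x)=\frac m2|x|^2+(1-m^2)\min_y\Bigl\{\psi(y)+\frac{|x-y|^2}{2m}\Bigr\}.
\end{equation}
Conversely, every closed proper convex $\psi$ defines a member of $\F_\kappa$ in this way.
Each point $x$ corresponds to exactly one pair $(y,z)$ with $z\in\partial\psi(y)$, through
\begin{equation}\label{eq:coords}
x=y+mz,\qquad \nabla F(x)=my+z .
\end{equation}
By Moreau's decomposition~\cite{moreau}, these pairs are also in bijection with the vectors $u=y+z\in\R^d$, and $y$ and $z$ are $1$-Lipschitz functions of $u$.
We use $x$, $(y,z)$ and $u$ as three names of the same point.
The convex functions
\[
\Psi(u)=\min_y\{\psi(y)+\tfrac12|u-y|^2\},\qquad \Psi_*(u)=\min_z\{\psi^*(z)+\tfrac12|u-z|^2\}
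\]
satisfy $\Psi+\Psi_*=\frac12|u|^2$, $\nabla\Psi=z$ and $\nabla\Psi_*=y$. Set
\[
a=\alpha M+(1-\alpha)m,\qquad b=(1-\alpha)M+\alpha m,\qquad \gamma=a+b-2>0 .
\]
Note that $a,b\le M$ and $ab=1+\alpha(1-\alpha)(M-m)^2>1$.

Let $\Delta(y,z)=\psi(y)+\psi^*(z)-\ip yz\ge0$, and let $(y_i,z_i)$ and $u_i$ correspond to $p_i$. We work with the rescaled cost $J(c)=\AVG_F(\P;c)/m$.

\begin{lemma}\label{lem:cost}
If $c$ corresponds to $(y,z)$, then
\begin{equation}\label{eq:J}
J(c)=\frac1n\sum_{i=1}^n\Bigl(\tfrac12|y-y_i|^2+\tfrac12|z-z_i|^2+a\,\Delta(y_i,z)+b\,\Delta(y,z_i)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Equations \eqref{eq:F} and \eqref{eq:coords}, with $\ip yz=\psi(y)+\psi^*(z)$, give
\begin{align*}
F(x)/m&=\tfrac12|y|^2+\tfrac12|z|^2+M\psi(y)+m\psi^*(z),\\
F^*(\nabla F(x))/m&=\tfrac12|y|^2+\tfrac12|z|^2+m\psi(y)+M\psi^*(z).
\end{align*}
Since $D_F(x\|\tilde x)=F(x)+F^*(\nabla F(\tilde x))-\ip x{\nabla F(\tilde x)}$, we get
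\[
D_F(x\|\tilde x)/m=\tfrac12|y-\tilde y|^2+\tfrac12|z-\tilde z|^2+M\Delta(y,\tilde z)+m\Delta(\tilde y,z).
\]
Average the two orientations with weights $\alpha$ and $1-\alpha$.
\end{proof}

Let $\bar y,\bar z$ be the means of the $y_i$ and the $z_i$. Replacing $\psi$ by $\psi(\cdot+\bar y)-\ip{\bar z}{\cdot}$ translates all pairs by $(-\bar y,-\bar z)$ and preserves~\eqref{eq:J}.
We therefore use {\it centered} coordinates, in which $\bar y=\bar z=0$. Then $J=C+j$, where
\begin{align}
C&=\frac1n\sum_i\bigl(\tfrac12|y_i|^2+\tfrac12|z_i|^2+a\psi(y_i)+b\psi^*(z_i)\bigr),\notag\\
j(u)&=\tfrac12|y|^2+\tfrac12|z|^2+b\psi(y)+a\psi^*(z)\label{eq:j1}\\
&=\tfrac12|y-z|^2+(1+b)\psi(y)+(1+a)\psi^*(z)\label{eq:j2}\\
&=\tfrac12|u|^2+(a-1)\ip uz-\tfrac\gamma2|z|^2+(b-a)\Psi(u).\label{eq:j3}
\end{align}
The last two forms follow from $\psi(y)+\psi^*(z)=\ip yz$ and $\Psi(u)=\psi(y)+\frac12|z|^2$.

Put $\sigma^2=\frac1n\sum_i|u_i|^2$.
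Because $\Delta(y_i,z)+\Delta(y,z_i)=\ip{y-y_i}{z-z_i}\ge0$, formula~\eqref{eq:J} and Jensen's inequality give
\begin{equation}\label{eq:bounds}
J\ge\tfrac12|y-z|^2,\qquad J\ge\tfrac12(|y|^2+|z|^2),\qquad
\tfrac14(|u|^2+\sigma^2)\le J\le\tfrac M2(|u|^2+\sigma^2).
\end{equation}

\subsection{The extremal arc}

Both the algorithm and the hard instances come from one arc in the plane.
Let $T=s/(M-m)$ and $\omega(t)=(1+b)e^{(a-b)t}$.
We have $1+a=(1+m)(\alpha M+1-\alpha)$, $1+b=(1+m)((1-\alpha)M+\alpha)$ and $(b-a)T=(1-2\alpha)s$. The definition of $s$ therefore says that
\[
\omega(0)=1+b,\qquad\omega(T)=1+a,\qquad\int_0^T\omega(t)\,dt=1 .
\]
In particular $T<1$, since $\omega>1$ on $[0,T]$.

\begin{lemma}\label{lem:arc}
The system
\begin{equation}\label{eq:ode}
\dot Y=-aY-Z,\qquad \dot Z=Y+bZ
\end{equation}
has a solution on $[0,T]$ such that $-Y$ and $Z$ are positive and convex, $g=Y+Z$ is strictly increasing, and
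\begin{equation}\label{eq:bc}
Z(T)-Y(0)=1,\qquad (1+b)Z(0)=-(1+a)Y(T)=\rho .
\end{equation}
\end{lemma}

\begin{proof}
With $\tau=1-2\alpha$ we have $s=\frac2\tau\operatorname{artanh}(\tau L)$, understood as a limit at $\tau=0$. Thus $0<s<2\operatorname{artanh}L=\log M$.
So $A=e^{-\alpha s}$ and $B=e^{-(1-\alpha)s}$ lie in $(m,1)$. For $\lambda>0$ put
\[
X_1=B(A-m)A^{t/T},\quad X_2=A(B-m)B^{1-t/T},\quad Y=-\lambda(X_1+mX_2),\quad Z=\lambda(mX_1+X_2).
\]
The vectors $(-1,m)$ and $(-m,1)$ are eigenvectors of~\eqref{eq:ode}, with eigenvalues $-\alpha(M-m)$ and $(1-\alpha)(M-m)$. Hence $(Y,Z)$ is a solution.
Positivity and convexity are clear, and $g=\lambda(1-m)(X_2-X_1)$ is strictly increasing. At the endpoints,
\begin{gather*}
Z(0)=\lambda B(AB-m^2),\qquad -Y(T)=\lambda A(AB-m^2),\\
Z(T)-Y(0)=\lambda\bigl(2AB(1-m^2)-m(A+B)(1-AB)\bigr).
\end{gather*}
The last quantity is positive, and we choose $\lambda$ to make it $1$.
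Since $A/B=(1+b)/(1+a)$ and $E=1/A+1/B$,
\[
(1+b)B=(1+a)A=\frac{2+a+b}{E}=\frac{(1+M)^2}{ME}.
\]
Thus $(1+b)Z(0)=-(1+a)Y(T)$. Substituting $AB=e^{-s}$ shows that this common value is~\eqref{eq:rho}.
\end{proof}

For $\alpha=\frac12$ the arc is a multiple of $(L\sinh\theta-\cosh\theta,\ L\sinh\theta+\cosh\theta)$ with $|\theta|\le L/2$, and $1+b=2/(1-L^2)$. Then~\eqref{eq:bc} gives~\eqref{eq:half}.

\subsection{Convex relaxation and rounding}

Expression~\eqref{eq:j2} is convex in $(y,z)$. The only nonconvexity lies in the constraint $z\in\partial\psi(y)$.
We now show that this constraint can be dropped at the price of multiplying the quadratic term by $\rho$.

Let $\nu=\rho/(g(T)-g(0))>0$. By~\eqref{eq:bc},
\begin{equation}\label{eq:series}
\frac1{1+b}+\frac1\nu+\frac1{1+a}=\frac1\rho .
\end{equation}
Define the smooth convex function
\[
U(u_-,u_+)=(1+b)\Psi(u_-)+(1+a)\Psi_*(u_+)+\frac\nu2|u_+-u_-|^2 .
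\]

\begin{lemma}\label{lem:round}
Let $\psi$ be any closed proper convex function on $\R^d$, and define $j$ by~\eqref{eq:j1}.
\begin{enumerate}
\item[(a)] Given $u_-,u_+\in\R^d$, parametrize $[u_-,u_+]$ as $u(t)=v+g(t)w$, with $u(0)=u_-$ and $u(T)=u_+$. Then
\[
\min_{[u_-,u_+]}j\ \le\ \int_0^T\omega(t)\,j(u(t))\,dt\ \le\ U(u_-,u_+).
\]
\item[(b)] Given arbitrary $y,z\in\R^d$, the points $u_-=y+\frac\rho{1+b}(z-y)$ and $u_+=z-\frac\rho{1+a}(z-y)$ lie on $[y,z]$, and
\[
U(u_-,u_+)\le\tfrac\rho2|y-z|^2+(1+b)\psi(y)+(1+a)\psi^*(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality holds because $\omega$ is a probability density.
For the second, \eqref{eq:j3} and $\dot\omega=(a-b)\omega$ give, along the segment,
\[
\omega j+\frac d{dt}(\omega\Psi)=\omega\Bigl(\tfrac12|u|^2+\ip{\dot u+(a-1)u}z-\tfrac\gamma2|z|^2\Bigr)
\le\frac\omega2\Bigl(|u|^2+\frac{|\dot u+(a-1)u|^2}\gamma\Bigr).
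\]
By~\eqref{eq:ode}, $\dot g+(a-1)g=\gamma Z$, so $\dot u+(a-1)u=(a-1)v+\gamma Zw$. The right-hand side is therefore
\[
\frac\omega2\Bigl(1+\frac{(a-1)^2}\gamma\Bigr)|v|^2+\omega\bigl(g+(a-1)Z\bigr)\ip vw+\frac\omega2(g^2+\gamma Z^2)|w|^2 .
\]
We integrate the three terms separately.
Since $a\gamma-(a-1)^2=ab-1>0$, the first integrates to at most $\frac{1+a}2|v|^2$.
For the other two, \eqref{eq:ode} gives
\[
\frac d{dt}(\omega Z)=\omega\bigl(g+(a-1)Z\bigr),\qquad \frac d{dt}(\omega Zg)=\omega(g^2+\gamma Z^2).
\]
By~\eqref{eq:bc}, $\omega Z$ equals $\rho$ at $t=0$ and $(1+a)g(T)+\rho$ at $t=T$. The total is thus at most
\[
\frac{1+a}2|v+g(T)w|^2+\frac\rho2\bigl(g(T)-g(0)\bigr)|w|^2=\frac{1+a}2|u_+|^2+\frac\nu2|u_+-u_-|^2 .
\]
The left-hand side integrates to $\int\omega j+(1+a)\Psi(u_+)-(1+b)\Psi(u_-)$.
The claim follows from $\Psi_*=\frac12|\cdot|^2-\Psi$.

(b) By~\eqref{eq:series}, $u_+-u_-=\frac\rho\nu(z-y)$, and both points lie on $[y,z]$.
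Use $\Psi(u_-)\le\psi(y)+\frac12|u_--y|^2$ and $\Psi_*(u_+)\le\psi^*(z)+\frac12|u_+-z|^2$.
By~\eqref{eq:series} again, the three quadratic terms add up to $\frac\rho2|y-z|^2$.
\end{proof}

\begin{corollary}\label{cor:mono}
We have $\rho>1$. Moreover $\dot Y>0$ and $\dot Z>0$ on $[0,T]$.
\end{corollary}

\begin{proof}
Take $d=1$ and $\psi(y)=\frac12y^2+y$. Then $z=y+1$, and $j$ is a strictly convex quadratic function of $u$.
Apply Lemma~\ref{lem:round}(b) to the pair that minimizes $j$.
The resulting segment is not a point, so (a) and~\eqref{eq:j2} give $\min j<\int\omega j\le\min j+\frac{\rho-1}2$. Hence $\rho>1$.

Next, \eqref{eq:ode}, \eqref{eq:bc} and the convexity of $Z$ and $-Y$ give
\[
\dot Z(0)=\rho-1+Z(T)-Z(0)>T\dot Z(0),\qquad \dot Y(T)=\rho-1+Y(T)-Y(0)>T\dot Y(T).
\]
Since $T<1$, both $\dot Z(0)$ and $\dot Y(T)$ are positive. They are the minima of $\dot Z$ and $\dot Y$ on $[0,T]$.
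\end{proof}

\subsection{A segment-walk approximation algorithm}

We may assume $\sigma>0$, since otherwise all points coincide. Let $\mathcal B$ be the ball of radius $\sqrt{\rho M}\,\sigma$ about the origin.

\begin{description}
\item[Centering.] Evaluate the gradients $\nabla F(p_i)$, and compute $\bar y$, $\bar z$ and $\sigma$ from~\eqref{eq:coords}.
\item[Convex relaxation.] Minimize $U$ on $\mathcal B\times\mathcal B$ to additive accuracy $O(\epsilon\sigma^2)$, obtaining $(u_-,u_+)$.
\item[Segment walk.] Visit $\lceil1/\epsilon\rceil+1$ equally spaced points of $[u_-,u_+]$, and return the corresponding point $\hat c$ of least cost.
\end{description}

\begin{theorem}\label{thm:alg}
The segment walk can be carried out within the resources of Theorem~\ref{thm:main}(i).
For every point $c$, with centered coordinates $(y,z)$, its output satisfies
\begin{equation}\label{eq:guarantee}
J(\hat c)\le J(c)+\frac{\rho-1}2|y-z|^2+O(\epsilon\sigma^2)\le(\rho+O(\epsilon))\,J(c).
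\end{equation}
\end{theorem}

\begin{proof}
The second inequality follows from~\eqref{eq:bounds}.
For the first, we may take $c$ to minimize the continuous coercive function $J+\frac{\rho-1}2|y-z|^2$.
Comparing with the point $u=0$ and using~\eqref{eq:bounds}, we get $\frac12(|y|^2+|z|^2)\le J(c)\le\frac12\rho M\sigma^2$. Hence $[y,z]\subset\mathcal B$.
Lemma~\ref{lem:round}(b) and~\eqref{eq:j2} then show that
\[
\min_{\mathcal B\times\mathcal B}U\le j(c)+\tfrac{\rho-1}2|y-z|^2 .
\]
By Lemma~\ref{lem:round}(a), some point of the computed segment meets this bound on $j$ up to $O(\epsilon\sigma^2)$.
On $2\mathcal B$ we have $|z(u)|=O(\sigma)$ by~\eqref{eq:bounds}, so $j$ is $O(\sigma)$-Lipschitz there by~\eqref{eq:j3}.
Discretizing the segment therefore loses $O(\epsilon\sigma^2)$. So does an error of $\epsilon\sigma$ in the $u$-coordinate of each visited point.

It remains to count evaluations.
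The point $x$ with centered coordinate $u$ solves $x+\nabla F(x)=(1+m)(u+\bar y+\bar z)$.
This is the optimality condition of a strongly convex problem with condition number $(1+M)/(1+m)=M$.
For $u\in\mathcal B$ the solution is within $O(\sigma)$ of $c_R^F$, by~\eqref{eq:bounds}.
So $O(\log\epsilon^{-1})$ gradient steps from $c_R^F$ give a point whose coordinates $x,y,z,u$ are all correct to within $\epsilon\sigma$.
Two such computations give $\nabla U$ with error $O(\epsilon\sigma)$.

Consider a convex function with $\Lambda$-Lipschitz gradient on a compact convex set of diameter $D$.
After $N$ projected gradient steps with gradient errors at most $\eta$, the average iterate is optimal up to $\Lambda D^2/(2N)+2\eta D$; see~\cite{dgn}.
Here $\Lambda=O(1)$ and $D=O(\sigma)$, so $N=O(1/\epsilon)$ steps suffice.
Finally, up to an additive constant,
\[
\AVG_F(\P;c)=(1-2\alpha)F(c)+\alpha\ip{c-c_R^F}{\nabla F(c)}-(1-\alpha)\ip c{\tfrac1n\textstyle\sum_i\nabla F(p_i)} .
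\]
Each visited point is thus scored with one evaluation and $O(d)$ operations.
\end{proof}

Rescaling $\epsilon$ proves Theorem~\ref{thm:main}(i).

\section{Optimality of the segment walk}\label{sec:lower}

\subsection{Generators with a hidden centroid}

We build $\psi$ as a maximum of three pieces. The first follows the extremal arc, the second carries the two data points, and the third hides a better center.

A {\it profile} is a closed convex function $f$ with domain $[-\xi_0,\infty)$, nondecreasing there, such that $f(\xi)=\zeta_0\xi$ for $\xi\ge0$. We require $\xi_0,\zeta_0>0$ and $\xi_0+\zeta_0\le1$.
By convexity $f(\xi)\ge\zeta_0\xi$ everywhere, so $\beta=-f(-\xi_0)$ lies in $[0,\xi_0\zeta_0]$.
Writing $f'$ for the right derivative, put
\[
\mu(f)=(1+b)\beta+\inf\bigl\{\tfrac12\xi^2+bf(\xi)+\tfrac12\zeta^2+af^*(\zeta)\ :\ \xi\ge-\xi_0,\ \zeta\le f'(\xi)\bigr\}.
\]

\begin{lemma}\label{lem:profile}
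For every $\delta>0$ there is a piecewise linear profile $f$, with finitely many pieces and rational endpoints and slopes, such that $\mu(f)\ge\rho/2-\delta$.
\end{lemma}

\begin{proof}
We first construct a profile with $\mu(f)=\rho/2$.
Let $\xi_0=-Y(0)$ and $\zeta_0=Z(T)$. Define $f$ by $f(0)=0$, by $f'(Y(t))=Z(t)$ for $t\in[0,T]$, and by $f'=\zeta_0$ on $[Y(T),\infty)$.
This is a profile by Corollary~\ref{cor:mono} and~\eqref{eq:bc}.

The convex function $\varphi_1(\xi)=\frac12\xi^2+bf(\xi)$ has right derivative $\dot Z(0)>0$ at $-\xi_0$, so it increases on its domain.
The convex function $\varphi_2(\zeta)=\frac12\zeta^2+af^*(\zeta)$ has left derivative $-\dot Y(T)<0$ at $\zeta_0$, so it decreases on $(-\infty,\zeta_0]$.
Hence the infimum defining $\mu(f)$ is attained on the arc.
On the arc,
\[
\varphi_1(Y)+\varphi_2(Z)=\tfrac12Y^2+\tfrac12Z^2+aYZ+(b-a)f(Y)
\]
has derivative $(Y+bZ)\dot Y+(Z+aY)\dot Z=0$, so it is a constant $j_0$.
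By~\eqref{eq:ode}, $\frac d{dt}\bigl[\omega\,(\frac12YZ-f(Y))\bigr]=\omega j_0$.
Integrate this, using $f(Y(0))=-\beta$, $f(Y(T))=Y(T)Z(T)$ and~\eqref{eq:bc}. We obtain
$j_0=\frac\rho2(\zeta_0+\xi_0)-(1+b)\beta$, that is, $\mu(f)=\rho/2$.

Now take rationals $\tilde\xi_0\uparrow\xi_0$ and $\tilde\zeta_0\uparrow\zeta_0$.
On $[-\tilde\xi_0,\infty)$, approximate $f'$ uniformly from below by nonnegative nondecreasing rational step functions equal to $\tilde\zeta_0$ on $[0,\infty)$.
Their primitives $\tilde f$ vanishing at $0$ are profiles, and $\tilde\beta\to\beta$.
The feasible set in $\mu(\tilde f)$ is contained in that of $\mu(f)$.
On it we have $\tilde f(\xi)\ge f(\xi)-o(1)|\xi|$. We also have $\tilde f^*(\zeta)\ge f^*(\zeta)-o(1)(1+|\zeta|)$, because both conjugates are maxima over $\xi\le0$ when $\zeta\le\tilde\zeta_0$.
The objective grows quadratically, so $\mu(\tilde f)\ge\mu(f)-o(1)$.
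\end{proof}

Fix $0<\delta\le\frac14$ and a profile from Lemma~\ref{lem:profile}. Choose a rational $\ell>0$ and a number $R>0$ with
\begin{equation}\label{eq:params}
\beta\le\ell^2\le\beta+\delta,\qquad \xi_0\zeta_0-\beta+\delta\le R^2\le\xi_0\zeta_0-\beta+2\delta .
\end{equation}
Then $R\le1$. Let $K\subseteq W\subset\R^{d-2}$ be compact convex sets that contain $0$ and lie in the ball of radius $R$ about $0$. Write $h_K(v)=\max_{w\in K}\ip wv$.
For $y=(\xi,\eta,v)\in\R\times\R\times\R^{d-2}$ define
\begin{equation}\label{eq:hard}
\psi(y)=\max\bigl\{f(\xi),\ \ell|\eta|-\ell^2,\ \zeta_0\xi+h_K(v)-\delta\bigr\}\quad\text{if }v\in W,
\end{equation}
and $\psi(y)=+\infty$ otherwise.
Let $F\in\F_\kappa$ be given by~\eqref{eq:F}, and let $\P$ consist of the two points $(0,\pm(1+m)\ell,0)$.

\begin{lemma}\label{lem:gap}
For this instance the following hold.
\begin{enumerate}
\item[(a)] If $K$ contains a vector of norm $R$, then $\min J\le\frac12+7M\delta$.
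\item[(b)] Every point whose coordinate $y=(\xi,\eta,v)$ satisfies $h_K(v)<\delta$ has $J\ge\rho/2-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $(0,\pm\ell,0)$ the second piece of~\eqref{eq:hard} is active and $\psi=0$.
So the data have $y_i=z_i=(0,\pm\ell,0)$ and $\psi^*(z_i)=\ell^2$.
The coordinates are already centered, and $J=(1+b)\ell^2+j$.

(a) Let $w\in K$ have norm $R$, and put $y=(-\xi_0,0,w)$.
The third piece equals $R^2-\xi_0\zeta_0-\delta\ge-\beta\ge-\ell^2$, so it is active.
Hence $z=(\zeta_0,0,w)\in\partial\psi(y)$ and $\psi^*(z)=\delta$. By~\eqref{eq:j1} and~\eqref{eq:params},
\[
J=\tfrac12(\xi_0+\zeta_0)^2+(1+b)(\ell^2+R^2-\xi_0\zeta_0)+(a-b)\delta\le\tfrac12+7M\delta .
\]

(b) Let $\zeta$ be the first coordinate of $z$.
Since $h_K(v)<\delta$, the third piece lies below $f$, and $\psi(\cdot,\eta,v)$ is the maximum of $f$ and a constant.
The number $\zeta$ is a subgradient of this function at $\xi$, so $\zeta\le f'(\xi)$.
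Also $\psi(y)\ge f(\xi)$. Finally $\psi^*(z)\ge f^*(\zeta)$, because $\psi(\cdot,0,0)=f$.
Now~\eqref{eq:j1} and $\ell^2\ge\beta$ give $J\ge\mu(f)$.
\end{proof}

Given $1\le\rho'<\rho$, we fix from now on a $\delta$ so small that $\rho/2-\delta>\rho'(\frac12+7M\delta)$.

\begin{corollary}\label{cor:counter}
For every $\kappa>1$, $0<\alpha<1$ and $1\le\rho'<\rho$, there are a generator in $\F_\kappa$ and two points of $\R^3$ whose symmetrized centroid is not unique.
In this example, no point of the primal or dual geodesic between $c_R^F$ and $c_L^F$ is a $\rho'$-approximate centroid.
\end{corollary}

\begin{proof}
Take $K=W=[-R,R]$. The instance is invariant under reflection in the plane $H=\{x^{(3)}=0\}$.
So $\nabla F$ and its inverse preserve $H$. Thus $H$ contains both sided centroids and both geodesics, which are segments in the coordinates $x$ and $\nabla F(x)$ respectively.
By the same symmetry, points of $H$ have $v=0$. By Lemma~\ref{lem:gap}, none of them is $\rho'$-approximate.
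A minimizer exists by~\eqref{eq:bounds}. It lies outside $H$, so its mirror image is a second minimizer.
\end{proof}

\subsection{An exponential oracle lower bound}

We allow a stronger oracle than part~(ii) requires. Given $\theta\in[0,1]$ and $q\in\R^d$, it returns the unique $x$ with $\theta x+(1-\theta)\nabla F(x)=q$, together with $F(x)$ and $\nabla F(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $W$ be the ball of radius $R$. Let $\psi_0$ be given by~\eqref{eq:hard} with $K=\{0\}$, and $\psi_w$ with $K=[-w,w]$, where $w$ is uniform on the sphere of radius $R$.
Fix the random choices of an algorithm that makes at most $N$ queries, and count its output as one more query with $\theta=1$.
Run it on $\psi_0$. The answers correspond to pairs $(y,z)$ that do not depend on $w$.

Suppose that such a pair has $|\ip wv|<\delta$. Then $\psi_w=\psi_0$ near $y$, so $z\in\partial\psi_w(y)$, and the oracle for $\psi_w$ gives the same answer.
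Since $|v|,|w|\le1$, the bound on spherical caps~\cite[Lemma 2.2]{ball} gives
$\Pr(|\ip wv|\ge\delta)\le2e^{-(d-2)\delta^2/2}$.

Except with probability $2(N+1)e^{-(d-2)\delta^2/2}$, the run on $\psi_w$ is therefore identical, and its output satisfies $h_K(v)<\delta$.
By Lemma~\ref{lem:gap}, that output is not $\rho'$-approximate.
Averaging over the random choices of the algorithm, success probability $\frac12$ requires $N+1\ge\frac14e^{(d-2)\delta^2/2}$.
\end{proof}

\subsection{NP-hardness}\label{sec:np}

An {\it explicit} generator is given by~\eqref{eq:F} with a rational $m$, where the epigraph of $\psi$ is a coordinate projection of a polyhedron listed by rational inequalities.
Such a generator is piecewise quadratic.
By~\eqref{eq:coords}, each oracle query is an equation $\lambda_1y+\lambda_2z=q$ with $\lambda_1,\lambda_2>0$. This is a proximal problem for $\psi$, hence a convex quadratic program, and for rational data it is solved exactly in polynomial time~\cite{ktk}.
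In particular, both sided centroids are computable in polynomial time.

We use the Label Cover theorem~\cite{almss,raz}.
An instance consists of a bipartite graph with sides $I$ and $I'$, in which all vertices of $I$ have the same positive degree, and a map $\pi_{ii'}:\Sigma\to\Sigma$ for each edge.
A labeling of the vertices by $\Sigma$ satisfies an edge if $\pi_{ii'}$ sends the label of $i$ to the label of $i'$.
For every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies a fraction less than $\delta$ of the edges.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The classes $\F_\kappa$ increase with $\kappa$ and $\rho$ is continuous. Decreasing $\kappa$ slightly before choosing $\delta$, we may assume that $m$ is rational.

Given a Label Cover instance, let $K_0\subset\R^{I\times\Sigma}$ be the polytope of vectors $v\ge0$ that satisfy two conditions.
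First, $\sum_lv_{i,l}\le1$ for every $i\in I$.
Second, for each $i'\in I'$ and $l'\in\Sigma$, the sum $\sum_{l:\pi_{ii'}(l)=l'}v_{i,l}$ has the same value, denoted $v_{i',l'}$, for all neighbors $i$ of $i'$.
Then $0\in K_0$, and $|v|^2\le|I|$ on $K_0$.

Choose a rational $t>0$ with $O(\log(2|I|/\delta))$ bits such that $R^2=t^2|I|$ satisfies~\eqref{eq:params}. Take $K=W=tK_0$.
Linear programming duality describes the epigraph of $h_K$ as a projection of a polyhedron of polynomial size. So~\eqref{eq:hard} defines an explicit generator in polynomial time.

If some labeling satisfies all edges, its indicator vector on $I\times\Sigma$ lies in $K_0$ and has squared norm $|I|$.
Lemma~\ref{lem:gap}(a) gives $\min J\le\frac12+7M\delta$.

In the other case, let $v\in K_0$. Label all vertices independently, giving $i$ the label $l$ with probability at least $v_{i,l}$, and $i'$ the label $l'$ with probability at least $v_{i',l'}$.
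An edge is satisfied with probability at least $\sum_lv_{i,l}\,v_{i',\pi_{ii'}(l)}\ge\sum_lv_{i,l}^2$.
Averaging over the edges gives $|v|^2/|I|<\delta$.
Hence $h_K<\delta R^2\le\delta$ on $W$, and Lemma~\ref{lem:gap}(b) gives $\min J\ge\rho/2-\delta$.

Evaluating the cost of a $\rho'$-approximate centroid distinguishes the two cases.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Jeffreys centroids in exponential families}

In an exponential family with log normalizer $G$, the Kullback-Leibler divergence is $D_G$ on the natural parameters with its arguments exchanged, and the Fisher information is $\nabla^2G$.
For $\alpha=\frac12$, the symmetrized centroid for $G$ is the Jeffreys centroid within the family.
Log normalizers are real analytic, unlike the generators of Section~\ref{sec:lower}, but the problem remains just as hard.

\begin{theorem}
For $1\le\rho'<\rho_\alpha(\kappa)$, it is NP-hard to find a $\rho'$-approximate centroid of two members of an exponential family.
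This holds for families whose log normalizer belongs to $\F_\kappa$ and whose unnormalized log-densities are computable in polynomial time.
\end{theorem}

\begin{proof}
Let $(F,\P)$ be an instance from Section~\ref{sec:np}. For a positive integer $N$, put $F_N(x)=N^2F(x/N)$.
Consider the densities $\exp(\ip\theta t-F_N^*(t)-G(\theta))$ on $\R^d$, where $G$ is the log normalizer.
Since $F_N^*\in\F_\kappa$, we can write $F_N^*=\frac m2|\cdot|^2+g_1=\frac M2|\cdot|^2-g_2$ with $g_1,g_2$ convex. Then
\[
G(\theta)-\tfrac M2|\theta|^2=\log\!\int\! e^{-\frac m2|t-M\theta|^2-g_1(t)}dt,\qquad
G(\theta)-\tfrac m2|\theta|^2=\log\!\int\! e^{-\frac M2|t|^2+g_2(t+m\theta)}dt .
\]
The first function is concave, because marginals of log-concave functions are log-concave~\cite{prekopa}. The second is convex by H\"older's inequality. Hence $G\in\F_\kappa$.

The density has mean $\nabla G(\theta)$ and mode $t_0=\nabla F_N(\theta)$. Integration by parts gives
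\[
d=\mathbb E\ip{\nabla F_N^*(t)-\theta}{t-t_0}\ge m\,\mathbb E|t-t_0|^2 .
\]
So $|\nabla G-\nabla F_N|\le\sqrt{Md}$ everywhere, and
$|N^{-2}D_G(Np\|Nq)-D_F(p\|q)|\le2\sqrt{Md}\,|p-q|/N$. Consequently
\[
\bigl|N^{-2}\AVG_G(N\P;Nc)-\AVG_F(\P;c)\bigr|\le O(\sqrt d/N)\sqrt{\AVG_F(\P;c)} .
\]
By~\eqref{eq:J}, $\AVG_F(\P;c)\ge m\ell^2$ for all $c$.
Taking $N$ to be a large constant multiple of $d$ makes the relative error uniformly as small as we wish. The gap of Section~\ref{sec:np} is therefore preserved.
\end{proof}

\subsection{Clustering with a fixed number of centers}

The clustering problem asks for $c_1,\dots,c_k$ minimizing $\sum_i\min_lS_F(p_i;c_l)$.
For the right-sided divergence and fixed $k$, it has an approximation scheme on $\F_\kappa$~\cite{abs}.
After symmetrization, the best ratio is again $\rho$.
We use the sampling idea of Inaba, Katoh and Imai~\cite{iki}.

\begin{theorem}
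Fix $k\ge1$, $\kappa>1$ and $0<\alpha<1$.
For $F\in\F_\kappa$, $n>k$ and $0<\epsilon<\frac12$, a $(\rho+\epsilon)$-approximate clustering can be found with $n^{O(k/\epsilon^2)}d$ arithmetic operations and evaluations of $F$ and $\nabla F$.
Every fixed ratio $\rho'\in[1,\rho)$ is NP-hard for explicit generators in $\F_\kappa$.
\end{theorem}

\begin{proof}
Run the segment walk on every multiset of $\lceil\epsilon^{-2}\rceil$ input points, and return the best $k$-tuple of outputs.
Let $\mathcal C$ be a nonempty cluster of an optimal solution, with center $c$, and use coordinates centered for $\mathcal C$.
Its pairs $(y_i,z_i)$ have total variance at most $\sigma^2$, because $|y_i-y_l|^2+|z_i-z_l|^2\le|u_i-u_l|^2$.
Markov's inequality for a uniform sample gives a multiset $\mathcal S$ of the above size with mean pair of norm at most $\sqrt3\,\epsilon\sigma$, and with $\sigma_{\mathcal S}^2\le3\sigma^2$.

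Let $\hat c$ be the output for $\mathcal S$. By~\eqref{eq:bounds} and~\eqref{eq:guarantee}, the pairs of $c$ and $\hat c$ have norm $O(\sigma)$.
By~\eqref{eq:J}, $J_{\mathcal C}-J_{\mathcal S}$ is an affine function of $(y,z)$ with slope $O(\epsilon\sigma)$.
The first inequality of~\eqref{eq:guarantee}, applied to $\mathcal S$, now gives
\[
J_{\mathcal C}(\hat c)\le J_{\mathcal C}(c)+\tfrac{\rho-1}2|y-z|^2+O(\epsilon\sigma^2)\le(\rho+O(\epsilon))J_{\mathcal C}(c),
\]
where $(y,z)$ is the pair of $c$. Multiply by $|\mathcal C|$, sum over the clusters and rescale $\epsilon$.

For hardness, add to the instance of Section~\ref{sec:np} another $k-1$ points that are far from each other and from $\P$.
Two of the $k+1$ points must share a center. Since $S_F(p;c)\ge\frac m2|p-c|^2$, in any $\rho'$-approximate solution they are the two points of $\P$.
Their center is then a $\rho'$-approximate centroid.
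\end{proof}

\subsection{Generators that are well conditioned near the data}

The Kullback-Leibler and Itakura-Saito generators, and the log normalizer of the normal family, are well conditioned only on part of their domains.
For equal weights the leading term $\sqrt\kappa/(4e)$ is still achieved.

Let $F$ be a twice continuously differentiable generator of Legendre type.
Translate the variable and add a linear function to $F$ so that $\sum_ip_i=\sum_i\nabla F(p_i)=0$.

\begin{theorem}
Let $\alpha=\frac12$, and suppose that $mI\preceq\nabla^2F\preceq MI$ on a convex set $\mathcal D\supseteq\P$.
Let $(y,z)$ minimize the convex function $F(y)+F^*(z)+\frac1{4e}|y-z|^2$.
Then some point $x$ with $x+\nabla F(x)\in[y,z]$ satisfies
\[
\AVG_F(\P;x)\le\Bigl(1+\frac{\sqrt\kappa}{4e}\Bigr)\inf_{c\in\mathcal D}\AVG_F(\P;c).
\]
This point lies in the domain of $F$, though not necessarily in $\mathcal D$.
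\end{theorem}

\begin{proof}
The minimizer exists, since $0$ is interior to the domains of $F$ and $F^*$, which makes both functions coercive.
Apply Lemma~\ref{lem:round} with $\psi=F$, $\alpha=\frac12$ and an auxiliary condition number tending to infinity.
Divide by $a=b$, and note that $\rho/(2a)\to\frac1{4e}$ by~\eqref{eq:half}.
We obtain a point $x$ with $x+\nabla F(x)\in[y,z]$ such that, for every $c\in\mathcal D$,
\[
\ip x{\nabla F(x)}\le F(y)+F^*(z)+\tfrac1{4e}|y-z|^2\le\ip c{\nabla F(c)}+\tfrac1{4e}|c-\nabla F(c)|^2 .
\]
In our normalization, $2\AVG_F(\P;x)-\ip x{\nabla F(x)}$ does not depend on $x$. It remains to bound the last term.

We have $\nabla F(c)-\nabla F(p_i)=H_i(c-p_i)$ for a symmetric matrix $H_i$ with spectrum in $[m,M]$.
On that interval $(1-\lambda)^2\le(M+m-2)\lambda\le M\lambda$. By Jensen's inequality,
\[
|c-\nabla F(c)|^2\le\frac1n\sum_i|(I-H_i)(c-p_i)|^2\le 2M\,\AVG_F(\P;c).\qedhere
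\]
\end{proof}

\end{document}
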